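\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bmu}{\bm{u}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\dxi}{\Delta\xi}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of Small-Data Stabilization for Upwind Discretizations of Random Diagonal Hyperbolic Systems with Positive Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of [{\sc S. Chu, M. Herty, and A. Kurganov}, arXiv:2505.08511]: the exponential decay of a discrete Lyapunov function for the upwind scheme applied to random diagonal hyperbolic systems with positive speeds, dissipative diagonal feedback, and initial data with small values and slopes. One inequality between neighboring Courant numbers controls both the slopes and the Lyapunov function, boundary cells included. The feedback range and the decay rate are retained, and the hypothesis on the boundary slopes at later times is removed. The smallness threshold needs a correction, since we show that the printed one is insufficient for coupled speeds. Our threshold covers the whole range in which the original argument is valid. For decoupled speeds, a separate argument proves the theorem exactly as printed. Under a second threshold, which does not involve the final time, the decay holds for all times.
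\end{abstract}

\section{Introduction}
Boundary feedback is a standard means of driving a hyperbolic system to equilibrium, and exponentially weighted Lyapunov functions are the usual tool for measuring the rate of convergence; see, e.g., \cite{CAB,CBA,BC}. Besides weighted $L^2$-norms, weighted maximum norms have been used for classical solutions \cite{CB}, and weighted $BV$-, $L^1$-, and $L^\infty$-norms for entropy solutions \cite{CEGGP,BCH}.

Discrete Lyapunov functions carry such estimates over to numerical schemes. The upwind scheme for quasilinear diagonal systems was analyzed by Banda and Herty \cite{BH}, and slope limiter schemes for scalar equations by Dus \cite{Dus}. Chu, Herty, and Kurganov \cite[Theorem 3.4]{CHK} extended the result of \cite{BH} to random data. Their proof begins with two inductions, one for the values and one for the slopes. The second relies on an assumed bound for the boundary slope of the numerical solution at every time level. The increment of the Lyapunov function is then split into interior and boundary terms, which are estimated separately. We know of no shorter proof; the recent work \cite{BCHL} refers to \cite{BH,CHK} for this estimate.

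The aim of this paper is to replace that argument by one induction, in which one inequality is used twice. The Lyapunov function, the use of convexity, and the idea of controlling the slopes are taken from \cite{BH,CHK}. The simplification comes from two observations. First, in terms of the Courant numbers $D_j$, the amplification factors of the slopes and of the Lyapunov function are both of the form
$$
1-D_j+e^{-\theta\dx}D_{j\pm1},
$$
with $\theta=0$ for the former and $\theta=\mu_i$ for the latter. Second, the feedback only changes $D_0$ and $D_{M+1}$ in this expression, and the hypotheses force both numbers below all the other $D_j$. Thus no boundary term has to be estimated, and nothing has to be assumed about the solution at positive times. The complete proof consists of Proposition \ref{prop} and the proof of Theorem \ref{thm}.

One hypothesis of \cite[Theorem 3.4]{CHK} cannot be kept as printed. When a speed depends on the other components, which the notation and the proof in \cite{CHK} allow, the printed threshold for the size $\delta$ of the data permits the Lyapunov function to grow. Theorem \ref{thm} therefore uses a corrected threshold. It is implied by the condition that the argument in \cite{CHK} needs, and it decreases like $1/T$, rather than exponentially, in the final time $T$. When each speed depends on its own component only, the printed threshold is sufficient. Part of that range is not reached by the argument in \cite{CHK}, and we cover it in Appendix \ref{app}.

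We proceed as follows. In \S\ref{sec2}, we fix the notation. \S\ref{sec3} contains the scheme, the theorem, and its proof. In \S\ref{sec4}, we apply the same inequality to linear systems and, for small data, to an infinite time interval. The counterexamples are given in \S\ref{sec5}, and \S\ref{sec6} summarizes the results.

\section{An Overview of the Problem}\label{sec2}
In this section, we recall the setting of \cite[\S3]{CHK}. The unknown $\bmu=(u^{(1)},\ldots,u^{(m)})^\top$ satisfies
\begin{equation}\label{pde}
\bmu_t+F(\bmu)\bmu_x=\bm0,\qquad F(\bmu)={\rm diag}\big(\Lambda_1(\bmu),\ldots,\Lambda_m(\bmu)\big),\qquad x\in[0,1],\quad t\in(0,T],
\end{equation}
together with
$$
\bmu(0,x,\xi)=\bm\psi(x,\xi),\qquad u^{(i)}(t,0,\xi)=\kappa_iu^{(i)}(t,1,\xi),\quad i=1,\ldots,m.
$$
Here, $\xi$ is a random variable with density $\rho$. The speeds are called \emph{decoupled} if each $\Lambda_i$ depends on $u^{(i)}$ only. This is the case when the diagonal matrix $F$ is the Jacobian of a flux, but in general not for a system written in Riemann invariants.

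We fix $\delta>0$ and assume throughout that the $\Lambda_i$ are positive and continuously differentiable on the cube $M_\delta:=[-\delta,\delta]^m$. We set
\begin{equation}\label{const}
a_i:=\min_{M_\delta}\Lambda_i,\qquad b_i:=\max_{M_\delta}\Lambda_i,\qquad J_i:=\max_{M_\delta}\sum_{\ell=1}^m\Big|\frac{\partial\Lambda_i}{\partial u^{(\ell)}}\Big|,\qquad J:=\max_iJ_i,
\end{equation}
so that
\begin{equation}\label{lip}
|\Lambda_i(\bmu)-\Lambda_i(\bm v)|\le J_i\max_\ell\big|u^{(\ell)}-v^{(\ell)}\big|,\qquad\bmu,\bm v\in M_\delta.
\end{equation}

\section{The Discretization Scheme and Its Stability}\label{sec3}
In this section, we state and prove the main result. Let $x_j=j\dx$ with $M\dx=1$, let $t^n=n\dt$ with $N\dt=T$, and let $\xi_0,\ldots,\xi_K$ be nodes with spacing $\dxi$. We always assume the CFL condition
\begin{equation}\label{cfl}
b_i\dt\le\dx,\qquad i=1,\ldots,m.
\end{equation}
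Starting from $\bmu^0_{j,k}=\bm\psi(x_j,\xi_k)$, $j=1,\ldots,M$, the upwind scheme reads
\begin{equation}\label{scheme}
u^{(i),n}_{0,k}=\kappa_iu^{(i),n}_{M,k},\qquad
u^{(i),n+1}_{j,k}=u^{(i),n}_{j,k}-\frac{\dt}{\dx}\Lambda_i\big(\bmu^n_{j,k}\big)\big(u^{(i),n}_{j,k}-u^{(i),n}_{j-1,k}\big),\quad j=1,\ldots,M.
\end{equation}
Different samples do not interact, so we fix $k$. For a given component $i$ and time level $n$, we write
$$
u_j:=u^{(i),n}_{j,k},\qquad p_j:=\frac{u_j-u_{j-1}}{\dx},\qquad D_j:=\frac{\dt}{\dx}\Lambda_i\big(\bmu^n_{j,k}\big),
$$
where $p_j$ and $D_j$ are defined for $j=1,\ldots,M$. A prime marks the level $n+1$. Thus,
\begin{equation}\label{convex}
u_j'=u_j-\dx\,D_jp_j=(1-D_j)u_j+D_ju_{j-1},
\end{equation}
and $a_i\dt/\dx\le D_j\le1$ as long as $\bmu^n_{j,k}\in M_\delta$.

\begin{prop}\label{prop}
Assume that at some time level every component satisfies $|u_j|\le\delta$ and $|p_j|\le P$ for $j=1,\ldots,M$. Fix $i$, and let $D_0$ and $D_{M+1}$ be any numbers not exceeding $a_i\dt/\dx$. Then, for all $\theta\ge0$,
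\begin{equation}\label{key}
1-D_j+e^{-\theta\dx}D_{j\pm1}\le1+\dt\,e^{-\theta\dx}(J_iP-\theta a_i),\qquad j=1,\ldots,M.
\end{equation}
\end{prop}

\begin{proof}
We have $D_{j\pm1}-D_j\le\dt J_iP$. This follows from \eqref{lip} if $1\le j\pm1\le M$, and otherwise the left-hand side is nonpositive. We subtract $(e^{\theta\dx}-1)D_j\ge\theta a_i\dt$ from this inequality and multiply by $e^{-\theta\dx}$.
\end{proof}

Given $\mu_1,\ldots,\mu_m>0$, the discrete Lyapunov function and the discrete $L^2$-norm are defined by
$$
\cL^n:=\dx\dxi\sum_{i=1}^m\sum_{j=1}^M\sum_{k=1}^K\big(u^{(i),n}_{j,k}\big)^2e^{-\mu_ix_j}\rho(\xi_k),\qquad
\|\bmu^n\|^2:=\dx\dxi\sum_{i=1}^m\sum_{j=1}^M\sum_{k=1}^K\big(u^{(i),n}_{j,k}\big)^2\rho(\xi_k).
$$

\begin{thm}\label{thm}
Assume \eqref{cfl}. For $i=1,\ldots,m$, let $\mu_i>0$ and $\kappa_i\in\mathbb R$ satisfy
\begin{equation}\label{gain}
\kappa_i^2e^{\mu_i}\le\frac{a_i}{b_i},
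\end{equation}
let the initial data satisfy
\begin{equation}\label{data}
\big|u^{(i),0}_{j,k}\big|\le\delta,\qquad\big|u^{(i),0}_{j,k}-u^{(i),0}_{j-1,k}\big|\le\delta\dx,\qquad j=1,\ldots,M,\quad k=0,\ldots,K,
\end{equation}
and let
\begin{equation}\label{small}
\delta\Big(TJ+\frac{2J_i}{\mu_ia_i}\Big)\le1.
\end{equation}
Then, for $n=0,\ldots,N$, the solution of \eqref{scheme} satisfies
\begin{equation}\label{decay}
\cL^n\le e^{-\nu t^n}\cL^0,\qquad\|\bmu^n\|^2\le\max_ie^{\mu_i-\nu t^n}\|\bmu^0\|^2,\qquad\text{where}\quad\nu:=\frac12\min_i\big\{\mu_ia_ie^{-\mu_i\dx}\big\}.
\end{equation}
\end{thm}

\begin{proof}
By \eqref{lip} and \eqref{small}, $b_i-a_i\le2\delta J_i\le\mu_ia_i$. Hence $e^{-\mu_i}\le a_i/b_i$, and multiplying this by \eqref{gain} gives $|\kappa_i|\le a_i/b_i\le1$. In Proposition \ref{prop}, we may therefore take
$$
D_0:=|\kappa_i|D_M,\qquad D_{M+1}:=\kappa_i^2e^{\mu_i}D_1.
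$$
Since $J\delta T<1$, the numbers $P_n:=\delta/(1-J\delta t^n)$, $n\le N$, are positive, and $P_{n+1}=(1+\dt JP_{n+1})P_n\ge P_n$.

Let $n<N$, and suppose that every component satisfies $|u_j|\le\delta$ and $|p_j|\le P_n$ at the level $n$, as it does for $n=0$. By \eqref{convex}, $u_j'$ is a convex combination of $u_j$ and $u_{j-1}$, so $|u_j'|\le\delta$. Taking differences in \eqref{convex} and using the boundary condition, we find
\begin{equation}\label{slope}
p_1'=(1-D_1)p_1+\kappa_iD_Mp_M,\qquad p_j'=(1-D_j)p_j+D_{j-1}p_{j-1},\quad j\ge2.
\end{equation}
Thus, \eqref{key} with $\theta=0$ closes the induction:
$$
|p_j'|\le(1-D_j+D_{j-1})P_n\le(1+\dt JP_n)P_n\le P_{n+1},\qquad j=1,\ldots,M.
$$

Now let $E^n:=\sum_{j=1}^Me^{-\mu_ix_j}u_j^2$. By convexity, $(u_j')^2\le(1-D_j)u_j^2+D_ju_{j-1}^2$. Also, $e^{-\mu_ix_1}D_1u_0^2=e^{-\mu_i(x_M+\dx)}D_{M+1}u_M^2$. Collecting the coefficient of each $u_j^2$ and using \eqref{key} with $\theta=\mu_i$, we obtain
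\begin{equation}\label{energy}
E^{n+1}\le\sum_{j=1}^M\big(1-D_j+e^{-\mu_i\dx}D_{j+1}\big)e^{-\mu_ix_j}u_j^2\le\Big(1+\dt\,e^{-\mu_i\dx}(J_iP_n-\mu_ia_i)\Big)E^n.
\end{equation}
Condition \eqref{small} says that $J_iP_N\le\mu_ia_i/2$, so $E^{n+1}\le(1-\nu\dt)E^n\le e^{-\nu\dt}E^n$. Summing over $i$ and $k$ with the weights $\dx\dxi\rho(\xi_k)$ proves the first estimate in \eqref{decay}. The second one follows because $e^{-\mu_i}\le e^{-\mu_ix_j}\le1$.
\end{proof}

\begin{rmk}
In the notation of \cite{CHK}, $D_i^{\min}=a_i\dt/\dx$ and $D_i^{\max}=b_i\dt/\dx$. Hence \eqref{gain} is \cite[(3.14)]{CHK} without the restriction $\kappa_i>0$, and \eqref{decay} is \cite[(3.16)--(3.18)]{CHK}. The hypothesis $|u^{(i),n}_{1,k}-u^{(i),n}_{0,k}|\le\delta e^{t^nJ_i}\dx$, imposed there for all $n$, has been used only for $n=0$. The speeds need not be distinct.
\end{rmk}

\begin{rmk}\label{rmk}
In place of \eqref{small}, the threshold printed in \cite[(3.15)]{CHK} is
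\begin{equation}\label{printed}
\delta=\min\Big\{1,\,\varepsilon,\,\min_i\frac{\mu_ia_ie^{-TJ_i}}{2J_i}\Big\},
\end{equation}
where $\varepsilon$ is the radius of a ball containing $M_\delta$ on which $F$ is diagonal, and $J_i$ is defined as $\max_{M_\delta}\|\nabla\Lambda_i\|_\infty$. The proof in \cite{CHK} needs more than this. The induction step in \cite[Proposition 3.3]{CHK} requires the slope bounds $\delta e^{t^nJ_\ell}$ to be at most $1$. The estimate \cite[(3.22)]{CHK} sums over the slopes of all $m$ components, so it requires $J$ in the exponent, and it requires $\|\cdot\|_\infty$ to be the row-sum norm, as in \eqref{const}. The condition under which that argument works is thus
\begin{equation}\label{repaired}
\delta e^{TJ}\le\min\Big\{1,\,\min_i\frac{\mu_ia_i}{2J_i}\Big\}.
\end{equation}
It implies \eqref{small}, because $TJ+c\le e^{TJ}\max\{1,c\}$ for $c\ge0$. Alternatively, \eqref{printed} itself implies \eqref{small} as soon as $\delta TJ\le1-e^{-TJ_i}$ for all $i$ with $J_i>0$. Without a further restriction, \eqref{printed} is insufficient for coupled speeds (\S\ref{sec5}) and sufficient for decoupled ones (Appendix \ref{app}).
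\end{rmk}

\section{Extensions of Theorem \ref{thm}}\label{sec4}
In this section, we draw two further consequences from \eqref{key}.

\subsection{Extension of Theorem \ref{thm} to Constant Speeds}
If the speeds are constant, then $J=0$ and \eqref{small} holds for all $\delta$ and $T$. Estimate \eqref{energy} then gives \eqref{decay} with the rate $2\nu$, for arbitrary data and all $n$, provided that $\kappa_i^2e^{\mu_i}\le1$. This recovers \cite[Theorem 4.1]{CHK}.

\subsection{Extension of Theorem \ref{thm} to an Infinite Time Interval}
For nonlinear systems, the final time disappears if the slopes are estimated with $\theta>0$. This is a discrete counterpart of the weighted $C^1$-estimates in \cite{CB}.

\begin{thm}\label{global}
Assume \eqref{cfl}, \eqref{gain}, and \eqref{data}. Suppose that for some $0<\theta\le\frac14\min_i\mu_i$,
$$
\delta J_ie^\theta\le\theta a_i,\qquad i=1,\ldots,m.
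$$
Then \eqref{decay} holds for all $n\ge0$.
\end{thm}

\begin{proof}
Now $b_i\le a_i+2\delta J_i\le e^{2\theta}a_i$, so $(\kappa_ie^\theta b_i)^2\le\kappa_i^2e^{4\theta}a_ib_i\le a_i^2$ by \eqref{gain}. We may therefore take $D_0:=|\kappa_i|e^\theta D_M$, with $D_{M+1}$ as before. The bound $|u_j|\le\delta$ is again preserved by convexity. Suppose that every component satisfies $|p_j|\le\delta e^{\theta x_j}$, as it does for $n=0$. Then \eqref{slope} and \eqref{key} with $P=\delta e^\theta$ give
$$
|p_j'|\le\big(1-D_j+e^{-\theta\dx}D_{j-1}\big)\delta e^{\theta x_j}\le\delta e^{\theta x_j}.
$$
Hence \eqref{energy} holds for all $n$ with $P$ in place of $P_n$, and $J_iP\le\theta a_i\le\mu_ia_i/2$.
\end{proof}

\section{Counterexamples for Coupled Speeds}\label{sec5}
In this section, we give two examples that satisfy the hypotheses of \cite[Theorem 3.4]{CHK} for the system \eqref{pde}, including \eqref{printed} with $\varepsilon=3$, and in which $\cL^n>\cL^0$ for some $n\le N$.

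The examples share the following set-up. Let $0<\delta\le1$, $c:=\delta/8$, and $T\le1/\delta$. The speeds are smooth and distinct on $\mathbb R^m$, with values in $[c/2,3c/2]$. The initial data are smooth, independent of $\xi$, and supported in $[\frac14,\frac12]$, with slopes at most $\delta$ in absolute value. The first $m-1$ components start from the same function $v^0$, chosen so that
$$
v^0(x)=\delta\big(\tfrac38-x\big)\qquad\text{for}\quad0\le\tfrac38-x\le\tfrac1{32}.
$$
The last component is denoted by $w$, and we set
$$
\mu_m:=\frac{2\delta e^T}{a_m}\le32e^T.
$$
The other $\mu_i$ will be large, and the $\kappa_i>0$ are then chosen small enough for \eqref{gain}. In both examples, the printed definition gives $J_m=1$, so \eqref{printed} holds.

We take $M=4N$, which ensures \eqref{cfl}. The numerical support advances by at most one cell per step, so both the exact and the numerical solution remain supported in $[\frac14,\frac34]$. In particular, all boundary slopes vanish. The exact solutions below are smooth on $[0,T]$. Therefore, by \eqref{convex} and \eqref{lip}, the maximal nodal error $\epsilon_n$ satisfies $\epsilon_{n+1}\le(1+C\dt)\epsilon_n+C\dt\dx$ with $C$ independent of $N$, and $\epsilon_n=O(\dx)$. Up to the factor $\dxi\sum_k\rho(\xi_k)$, which we take to be positive, $\cL^n$ thus equals
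$$
\sum_{i=1}^mI_i(t^n)+O(\dx),\qquad I_i(t):=\int_0^1e^{-\mu_ix}\big(u^{(i)}(t,x)\big)^2\,{\rm d}x.
$$
For $i<m$, $I_i(0)\to0$ as $\mu_i\to\infty$. It therefore suffices to find $t_*\le T$ with $I_m(t_*)>I_m(0)$. We then fix large $\mu_1,\ldots,\mu_{m-1}$ and let $N\to\infty$.

\paragraph{Example 1.} In the first example, the speeds depend on one variable, so the choice of the norm in $J_i$ plays no role. Let $\delta\in(0,1]$ be arbitrary, let $m=2$ and $\bmu=(v,w)^\top$, and set
$$
s:=\tfrac12\exp\big(-4e^{1/\delta}\big),\qquad T:=\frac{1-s}{\delta},\qquad\eta:=\frac{s^2}{64}.
$$
We choose a smooth function $\phi$ with $0<\phi\le c/2$, $|\phi'|\le1$, and $\phi(v)=v$ on $[\eta\delta,\delta/32]$, and we put
$$
\Lambda_1=c+\phi(v),\qquad\Lambda_2=c-\phi(v).
$$
Then $J_1=J_2=1$. The solution is smooth on $[0,T]$, since $|(\phi(v^0))_x|\le\delta<1/T$.

In the coordinate $z=\frac38+ct-x$, the $v$-characteristic issuing from $z_0\in[\eta,\frac1{32}]$ is $z=z_0(1-\delta t)$, and it carries the value $\delta z_0$. Hence
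$$
\phi(v)=\frac{\delta z}{1-\delta t}\qquad\text{whenever}\quad\eta\le\frac z{1-\delta t}\le\frac1{32}.
$$
The $w$-characteristics solve $\dot z=\phi(v)$. For $z_0\in[\eta,2\eta]$, they are $z=z_0/(1-\delta t)$, because these curves stay in the above region up to the time $T$. Let $w(0,\cdot)\not\equiv0$ be supported in $\eta\le z\le2\eta$. By the time $T$, this interval has been stretched uniformly by the factor $1/s$, and each of its points has moved to the right by at most $cT\le\frac18$. Since $\mu_2\le32e^{1/\delta}$,
$$
I_2(T)\ge s^{-1}e^{-\mu_2/8}I_2(0)\ge2I_2(0).
$$

\paragraph{Example 2.} The second example shows that even \eqref{repaired} is insufficient if $\|\nabla\Lambda_i\|_\infty$ is read as the largest absolute value of an entry. Let $m=6$, $T=\frac1{10}$, and $\delta\le e^{-T}$. We take distinct constants $\Lambda_1,\ldots,\Lambda_5\in(c,3c/2]$ and
$$
\Lambda_6=c-\sum_{\ell=1}^5\phi\big(u^{(\ell)}\big),
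$$
where $\phi$ is smooth, $0<\phi\le c/10$, $|\phi'|\le1$, and $\phi(v)=v$ on $[\delta/200,\delta/100]$. In the entrywise reading, $J_6=1$ and the other $J_i$ vanish, so \eqref{repaired} holds. All six components solve linear transport equations with smooth coefficients. Let $w(0,\cdot)\not\equiv0$ be supported where $\frac1{200}\le\frac38-x\le\frac1{100}$. There, at $t=0$, we have $(\Lambda_6)_x=5\delta$, whereas $\mu_6\Lambda_6\le4\delta e^T<5\delta$. Integration by parts gives
$$
I_6'(0)=\int_0^1\big((\Lambda_6)_x-\mu_6\Lambda_6\big)e^{-\mu_6x}w^2\,{\rm d}x>0.
$$

\section{Conclusion}\label{sec6}
In this paper, we have derived the decay estimate of \cite{CHK} for diagonal systems with positive speeds and small data from the single inequality \eqref{key}. The proof uses no assumption on the solution at positive times. For coupled speeds, the printed threshold \eqref{printed} is insufficient, and it can be replaced by \eqref{small} or by the time-independent condition of Theorem \ref{global}. We have not considered speeds of both signs or feedback that couples different components, which are discussed in \cite[\S\S4.2--4.3]{CHK}.

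\appendix
\section{Extension of Theorem \ref{thm} to the Printed Threshold for Decoupled Speeds}\label{app}
In this appendix, we show that \cite[Theorem 3.4]{CHK} holds as printed when the speeds are decoupled. This is needed only when $\delta e^{TJ_i}>1$ for some $i$, where the induction in \cite[Proposition 3.3]{CHK} does not close; otherwise, Theorem \ref{thm} with $m=1$ applies to each component. In that range the slopes may blow up before the time $T$. For late times we therefore use a weighted variation, combining the incremental argument of Harten \cite{Harten} with exponential weights, as used for the total variation in \cite{CEGGP}.

\begin{prop}
Assume that the speeds are decoupled, that all $\kappa_i>0$, and that \eqref{cfl}, \eqref{gain}, and \eqref{data} hold. If $\delta\le1$ and $2\delta J_ie^{TJ_i}\le\mu_ia_i$ for all $i$, then \eqref{decay} holds for $n=0,\ldots,N$.
\end{prop}

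\begin{proof}
The components do not interact, so we may take $m=1$ and drop the index $i$. We fix $k$ and $n\le N$, and set
$$
q:=e^{-\mu\dx},\qquad y:=J\delta t^n,\qquad B:=\tfrac12\mu at^n.
$$
Since $y\le JT$, the hypothesis gives $ye^y\le B$. We have to show that $E^n\le e^{-qB}E^0$.

\smallskip
\emph{Case $y\le7/8$.} Up to the level $n$, the derivation of \eqref{energy} uses \eqref{small} only through $2\delta J\le\mu a$ and $y<1$, and both hold here. As $\dt\sum_{l<n}JP_l\le-\ln(1-y)$, we get
$$
E^n\le\exp\big(-q\ln(1-y)-2qB\big)E^0.
$$
The function $h(y):=-y^{-1}\ln(1-y)=\int_0^1(1-\zeta y)^{-1}{\rm d}\zeta$ is log-convex, with $h(0)=1$ and $h(\frac78)<2.38<e^{7/8}$. Hence $-\ln(1-y)\le ye^y\le B$, as required.

\smallskip
\emph{Case $y>7/8$.} Let $\gamma:=(1-q)a\dt/\dx$ and $R:=J\dt/\dx$. We write $r_\pm:=\max\{\pm r,0\}$, $[g]_j:=g_j-g_{j-1}$, and $V_\pm(g):=\sum q^j([g]_j)_\pm$, where all sums run over $j=1,\ldots,M$. Summation by parts shows that
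\begin{equation}\label{sbp}
\sum q^j[g]_j\ge(1-q)\sum q^jg_j\qquad\text{if}\quad g_0\le e^{-\mu}g_M.
\end{equation}

At any level $l$, the maximum principle gives $z_j:=|u_j|\le\delta$. Let $d(z):=\frac{\dt}{\dx}\min_{|v|\le z}\Lambda(v)$ and $Q_j:=d(z_j)z_j^2$. The function $d$ is nonincreasing and $R$-Lipschitz, and $0\le D_j-d(z_j)\le2Rz_j$. Consequently, the quantity
$$
[Q]_j-D_j[z^2]_j=\big(D_j-d(z_j)\big)\big(z_{j-1}^2-z_j^2\big)+\big(d(z_j)-d(z_{j-1})\big)z_{j-1}^2
$$
is nonpositive if $z_{j-1}\le z_j$. Otherwise, it is at most
$$
R(z_{j-1}-z_j)\big(z_{j-1}^2+2z_{j-1}z_j+2z_j^2\big)\le\tfrac53R\big(z_{j-1}^3-z_j^3\big).
$$
By \eqref{gain}, inequality \eqref{sbp} applies to both $Q$ and $z^3$. For $Q$, it gives $\sum q^j[Q]_j\ge\gamma E^l$. For $z^3$, it gives $V_+(z^3)-V_-(z^3)\ge(1-q)V_+(z^3)$, that is, $V_-(z^3)\le qV_+(z^3)$. Since $(u_j')^2\le z_j^2-D_j[z^2]_j$ and $z^3=u_+^3+u_-^3$, we conclude that
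\begin{equation}\label{EW}
E^{l+1}\le(1-\gamma)E^l+\tfrac53qRW^l,\qquad W^l:=V_+(u_+^3)+V_+(u_-^3).
\end{equation}

Next, let $g$ be $u_+^3$ or $u_-^3$. Both are monotone functions of $u$, so \eqref{convex} gives $g_j'=g_j-c_j[g]_j$ with $0\le c_j\le1$. Both are convex, so $c_j\ge D_j$ whenever $[g]_j>0$. As in \eqref{slope},
$$
[g']_j=(1-c_j)[g]_j+c_{j-1}[g]_{j-1},
$$
where for $j=1$ the last term is to be read as $\kappa^3c_M[g]_M$. Since $0<\kappa^3\le e^{-\mu}=q^M$, it follows that
$$
V_+(g')\le\sum q^j\big(1-(1-q)c_j\big)([g]_j)_+\le(1-\gamma)V_+(g).
$$
At the initial level, convexity and \eqref{data} give $[u_\pm^3]_j\le3\delta\dx\,(u_j)_\pm^2$. Hence $W^l\le3\delta\dx(1-\gamma)^lE^0$.

Finally, let $s:=\sqrt q$ and $\Gamma:=s\mu a\dt$. Then $\Gamma\le\gamma$, because $1-e^{-r}\ge re^{-r/2}$ for $r\ge0$. Iterating \eqref{EW} and using $n\Gamma=2sB$, we obtain
$$
E^n\le e^{-2sB}\big(1+5s^2e^\Gamma y\big)E^0.
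$$
By \eqref{cfl} and Bernoulli's inequality, $e^{\Gamma/2}\le(1/s)^s\le2-s$. Moreover, $\sqrt{5y}\le ye^y\le B$, since $ye^{2y}\ge\frac78e^{7/4}>5$. The inequality $\ln(1+r)\le\sqrt r$ now yields
$$
E^n\le\exp\big(-2sB+s(2-s)B\big)E^0=e^{-qB}E^0,
$$
which completes the proof.
\end{proof}

\end{document}
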